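# CHANGE CURVE ESTIMATION ON RANDOMLY PLACED PIXEL GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function in the plane has a jump ($\alpha=0$) or an $\alpha$ sharp cusp along disjoint closed curves of Hölder smoothness $\gamma>1$. It is sampled with Gaussian noise on a square grid of spacing $1/n$ with uniformly random angle and offset. We determine the order of the minimax Hausdorff risk. For jumps and $\gamma\ge2$ it is $n^{-2\gamma/(\gamma+2)}$. Independent design points give this exponent at smoothness $\gamma/2$, so periodic sampling halves the smoothness of the curve. No other lattice of the same density, no other randomization and no fixed number of shifted copies does better. Rotated copies do: with $k$ independently placed grids the minimax exponent is

$$\frac{2\gamma}{\gamma+1+\max\{2\alpha\gamma,\ \min(1,\gamma-1)/k\}}.$$

For $\alpha>0$ this holds when the cusp profile is unknown and may vary along the curve. Our bounds agree up to constants for $k=1$ and up to a power of $\log n$ for $k\ge2$. The upper bounds are attained by a threshold estimate that knows the class parameters and, with high probability, runs in linear time.

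KEY WORDS: Edge estimation; Hausdorff distance; Jump curve; Lattice points; Minimax rate; Sharp cusp curve; Subpixel accuracy.

## 1. INTRODUCTION

Let an image $f$ be recorded on a finite design $\mathcal X\subset[0,1]^2$,

$$z_p=f(p)+\varepsilon_p,\qquad p\in\mathcal X,\tag{1}$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$. The design of main interest consists of the points in the unit square of $k$ grids

$$\Lambda_i=n^{-1}O_{\beta_i}(\mathbb Z^2+U_i),\qquad i=1,\dots,k.\tag{2}$$

Here $O_\beta$ is rotation by $\beta$, the $\beta_i$ are uniform on $[0,2\pi)$, and the $U_i$ are uniform on $[0,1]^2$. They are independent of each other and of the errors. The design points are observed and $k$ is fixed. The case $k=1$ describes one picture of a scene in general position, and $k\ge2$ describes several registered pictures.

Fix $\gamma>1$, $0\le\alpha<1$ and $M\ge1$. For $\alpha>0$ put $\langle t\rangle=\operatorname{sign}(t)|t|^\alpha$ and $\rho=\min(1,\alpha\gamma)$. For $\alpha=0$ put $\langle t\rangle=1\{t>0\}$ and $\rho=1$. Let $\mathcal F$ be the class of functions $f(p)=F(p,u(p))$ on $\mathbb R^2$ with the following properties.

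**(F1)** The $C^\gamma$ norm of $u$ is at most $M$, and $|u|+|\nabla u|\ge1/M$. The set $\theta=\{u=0\}$ is a nonempty subset of $[1/4,3/4]^2$.

**(F2)** $|F(p,t)-F(q,t')|\le M\{|p-q|^\rho+|\langle t\rangle-\langle t'\rangle|\}$.

**(F3)** $|F(p,t)-F(p,0)|\ge t^\alpha/M$ whenever $|u(p)|\le1/M$ and $0<t\le1/M$.

With $\ell$ the largest integer strictly below $\gamma$, the $C^\gamma$ norm is the sum of the sup norms of the derivatives up to order $\ell$ and the $(\gamma-\ell)$-Hölder seminorms of those of order $\ell$.

The set $\theta$ is a union of an unknown number of disjoint closed $C^\gamma$ curves. Across them $f$ has a jump or a sharp cusp of order $\alpha$. Elsewhere it is locally Hölder of order $\rho>\alpha$, so $f$ determines $\theta$. For large $M$ the class contains $g+a1\{u>0\}$ when $\alpha=0$ and $g+a|u|^\alpha$ when $\alpha>0$, with $g$ and $a$ bounded and Lipschitz and $a$ bounded away from zero. For cusps, the exponent $\rho$ lets the profile change along the curve.

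We wish to estimate $\theta$ in the Hausdorff distance $L$. The minimax risk is

$$R_{n,k}=\inf_{\tilde\theta}\ \sup_{f\in\mathcal F}\ E\,L(\tilde\theta,\theta),$$

where the expectation covers both the errors and the grids.

Wang (1998) treated jump and sharp cusp curves on a fixed grid. He retained the curves along which a wavelet transformation stays above a threshold, and gave the Hausdorff rate $n^{-1/(1+\alpha)}$ up to a logarithm. He raised the question of the best possible rate and stressed that optimal estimates are often hard to compute. For jumps, rates near $1/n$ also appear in Müller and Song (1994) and, for more general sets, in Henneuse (2024). Korostelev and Tsybakov (1993) showed that a grid in fixed position cannot beat $1/n$ over a Hölder class, because a straight edge can move between two rows. They also showed that $n^2$ random points give $(\log n/n^2)^{\gamma/(\gamma+1)}$. Optimality theory for smooth boundaries therefore commonly assumes random or jittered points, as in Li and Ghosal (2017), although images are recorded on grids.

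The closest earlier work is by Hall and Raimondo (1997, 1998). They considered a line thrown at random onto a grid, and local linear approximation of smooth boundaries from gridded data. They found that pointwise accuracy depends erratically on the arithmetic of the slope, while the $L_1$ error comes within a logarithm of the optimal rate. These results do not give the error at the worst point of the curve, which is what the Hausdorff distance measures.

We show that this error has an exponent of its own. Put $\tau=\min(1,\gamma-1)$ and

$$s_n=\Big(\frac{\log n}{n^2}\Big)^{\gamma/(\gamma+1+2\alpha\gamma)},\qquad g_{n,k}=n^{-2\gamma/(\gamma+1+\tau/k)}.\tag{3}$$

If $M$ exceeds a constant $M_0(\alpha,\gamma)$, then for large $n$

$$R_{n,1}\asymp\max(s_n,g_{n,1}),\tag{4}$$

$$c\max\{s_n,\ g_{n,k}(\log n)^{-2k}\}\le R_{n,k}\le K\max(s_n,g_{n,k}),\qquad k\ge2.\tag{5}$$

The term $s_n$ is caused by the noise, and its form is familiar from level set estimation (Tsybakov 1997). The term $g_{n,k}$ is caused by periodicity. Apart from the classical value $1/n$, it is to our knowledge new.

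Here is the mechanism for $k=1$ and $\gamma\ge2$. A $C^\gamma$ curve can be moved by $h$ along a length $w=h^{1/\gamma}$. In about $(nh)^{-2}$ directions, the grid lies on parallel lines more than $h$ apart. An arc of curvature $h/w^2$ is straight to within $h$ along each length $w$, yet it turns through an angle of order $h/w^2$. It is therefore likely to run between two such lines somewhere when $n^2hw^2$ is small, that is, when $h$ is below $g_{n,1}$. The upper bound shows that no curve is essentially worse than this slowly turning one.

Section 2 defines the local statistics. Section 3 gives the estimate and the theorems, Section 4 works out special cases, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. ARCS AND CONTRASTS

Our statistics are Haar-type wavelet coefficients bent along polynomial arcs. Thin strips around quantized pieces of curves are a known device; see Korostelev and Tsybakov (1993) and Arias-Castro, Donoho and Huo (2006).

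The construction uses constants $M_1$, $\eta\le1/8$ and $j_0$. They depend only on $(\alpha,\gamma,M)$ and are fixed in Lemmas A.1 and A.2. For each level $j\ge j_0$ put

$$w_j=2^{-j},\quad h_j=2^{j_0(\gamma-1)}w_j^\gamma,\quad b_j=2^{j_0}\lceil w_j^{1-\alpha\gamma}\rceil,\quad \lambda_j=\frac{w_j}{(2\ell+1)b_j}.\tag{6}$$

Note that $h_{j_0}=w_{j_0}$. We omit the subscript when the level is clear.

A *horizontal arc* of level $j$ is the graph, over a dyadic interval $I=[x_I,x_I+w]$, of a polynomial

$$P(x)=\sum_{i=0}^\ell a_i(x-x_I)^i,\qquad a_i\in w^{\gamma-i}\mathbb Z,\quad |a_i|\le M_1.$$

The graph must lie in $[1/8,7/8]^2$. Exchanging the coordinates gives the *vertical arcs*. We write all formulas for the horizontal case.

An arc $(\tilde I,\tilde P)$ of level $j+1$ is a *child* of $(I,P)$ if it has the same orientation, $\tilde I\subset I$, and

$$|(\tilde P-P)^{(i)}(x_{\tilde I})|\le h_jw_j^{-i},\qquad 0\le i\le\ell.$$

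Each arc has a bounded number of children, and $|\tilde P-P|\le2h_j$ on $\tilde I$.

Divide $I$ into $2\ell+1$ equal *blocks*, and each block into $b$ half-open *pieces* of length $\lambda$. For a piece $J$ and a choice of sign, define an outer and an inner *cell*,

$$C^\pm_{J,\mathrm{out}}=\{(x,y):x\in J,\ |y-P(x)\mp h|\le\eta h\},$$

$$C^\pm_{J,\mathrm{in}}=\{(x,y):x\in J,\ |y-P(x)\pm2\eta h|\le\eta h\}.$$

Let $N(C)$ be the number of observations in $C$ and $\bar z(C)$ their mean. The *contrast* on block $i$ of an arc $A$, and its variance factor, are

$$T_i^\pm(A)=\frac1b\sum_J\{\bar z(C^\pm_{J,\mathrm{out}})-\bar z(C^\pm_{J,\mathrm{in}})\},\qquad V_i^\pm(A)=\frac1{b^2}\sum_J\Big\{\frac1{N(C^\pm_{J,\mathrm{out}})}+\frac1{N(C^\pm_{J,\mathrm{in}})}\Big\}.$$

The sums run over the pieces of the block. If a cell is empty, then $V_i^\pm(A)=\infty$ and the contrast is not used. Otherwise, given the design, $T_i^\pm(A)$ is normal with variance $\sigma^2V_i^\pm(A)$.

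## 3. CHANGE CURVE ESTIMATION

Below, $c$ and $K$ are positive constants that depend only on $(\alpha,\gamma,M,\sigma,k)$.

### 3.1 Threshold Method Across Scales

Let $\kappa=1/(16M^2)$. Following the idea of Wang (1998), we require a large response along the whole of a candidate. An arc $A$ is *accepted* if

$$\min_{1\le i\le2\ell+1}\ \max_\pm|T_i^\pm(A)|\ge\kappa h^\alpha.\tag{7}$$

At level $j_0$ all arcs are tested. At each later level, only the children of accepted arcs are tested. A level is *usable* if $h\ge n^{-2}$ and every contrast of every arc to be tested satisfies

$$\sigma\{(4\ell+12)V_i^\pm(A)\log n\}^{1/2}<\kappa h^\alpha/2.\tag{8}$$

The procedure stops at the first level that is not usable or has no accepted arc. Let $\hat\theta$ be the union of the arcs accepted at the preceding level, and let $\hat h$ be the value of $h$ there. If it stops at $j_0$, let $\hat\theta$ be the center of the square and $\hat h=1$.

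**Theorem 1.** *For every fixed design, every $n\ge2$ and every $f\in\mathcal F$,*

$$P\{L(\hat\theta,\theta)\le K\hat h\}\ge1-Kn^{-2}.$$

The next theorem says how far the procedure gets on the grids (2).

**Theorem 2.** *Let $r_n=\max(s_n,g_{n,k})$. Under design (2), for large $n$, all $f\in\mathcal F$ and all $t>0$,*

$$P\{L(\hat\theta,\theta)>t\,r_n\}\le Kt^{-1-1/\gamma}+Kn^{-2}.\tag{9}$$

*Hence $E\,L(\hat\theta,\theta)\le Kr_n$. With probability at least $1-Kn^{-2}$, the estimate is computed in at most $Kn^2$ arithmetic operations.*

*If the design consists instead of $n^2$ independent uniform points, then $E\,L(\hat\theta,\theta)\le Ks_n$.*

Take $n=2^J$ and $t=J$ in (9), keeping the same angles and offsets for all $J$. The Borel–Cantelli lemma shows that, for each $f\in\mathcal F$ and almost every placement, the error is almost surely $O(r_n\log n)$.

### 3.2 Lower Bounds for One Lattice

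**Theorem 3.** *Let $M\ge M_0(\alpha,\gamma)$ and let $n$ be large.*

*(a) Under design (2), and also for $n^2$ independent uniform points, the minimax risk is at least $cs_n$.*

*(b) Let the design have any distribution that does not depend on $f$, and let it be independent of the errors. Suppose it is always contained in $k$ translates of some lattice with fundamental area $n^{-2}$. Then every estimate $\tilde\theta$ satisfies*

$$\sup_{f\in\mathcal F}P\{L(\tilde\theta,\theta)\ge c\,g_{n,1}\}\ge c.$$

Theorems 2 and 3 give (4). Part (b) covers hexagonal, sheared and very elongated lattices, chosen at random in any way. It also shows that a fixed number of pictures differing only by subpixel shifts cannot beat $g_{n,1}$.

### 3.3 Several Rotated Grids

With several grids, a stretch of the curve is hidden when it runs along empty lines of all of them at once. The likelihood of this is governed by products of Gaussian integers.

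**Theorem 4.** *(a) If $k\ge2$, $M\ge M_0(\alpha,\gamma)$ and $n$ is large, then $R_{n,k}\ge c\,g_{n,k}(\log n)^{-2k}$.*

*(b) If $k=2$, $\alpha=0$ and $1<\gamma\le2$, then $\sup_{f\in\mathcal F}E\,L(\hat\theta,\theta)=o(g_{n,2})$.*

Part (a) completes (5). By part (b), the logarithmic factor in (a) cannot always be replaced by a constant. In that case the minimax risk is not of the order of any pure power of $n$. The cause is the phenomenon, found by Erdős (1955), that a multiplication table has few distinct entries.

## 4. EXAMPLES

### 4.1 Jump Curves

The table gives the exponent $a$ for which the minimax risk is $n^{-a+o(1)}$, when $\alpha=0$ and $M\ge M_0$.

| $\gamma$ | One grid | Two grids | Three grids | Independent points |
|---|---|---|---|---|
| 3/2 | 1 | 12/11 | 9/8 | 6/5 |
| 2 | 1 | 8/7 | 6/5 | 4/3 |
| 3 | 6/5 | 4/3 | 18/13 | 3/2 |
| 4 | 4/3 | 16/11 | 3/2 | 8/5 |

One randomly placed grid locates the whole curve to a vanishing fraction of a pixel, in minimax risk, exactly when $\gamma>2$. Two grids do so for every $\gamma>1$. Each further grid gains a power of $n$, but no fixed number reaches the exponent of independent points.

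### 4.2 Sharp Cusp Curves

Design (2) has the same minimax order as independent points exactly when $2\alpha\gamma\ge\tau/k$. This holds for every $\gamma$ once $k\ge1/(4\alpha)$. In particular, one grid suffices when $\alpha\ge1/4$. For $\alpha=1/5$, the order used in the third simulation of Wang (1998), one grid loses a power of $n$ precisely when $5/3<\gamma<5/2$.

## 5. CONCLUSIONS AND DISCUSSION

We have found the minimax Hausdorff exponent over $\mathcal F$ for any fixed number of randomly placed grids, and the exact order for one grid. A coarse-to-fine threshold method attains the upper bounds, in linear time with high probability.

Several points remain open. For $k\ge2$ and $2\alpha\gamma<\tau/k$, we have not determined the logarithmic correction. The estimate needs $(\alpha,\gamma,M,\sigma)$, and its constants were chosen for the proofs and have not been tuned numerically. For $\alpha>0$, the lower bounds use the freedom of the profile in (F2), so a known profile may allow faster rates. Crossing curves, and pixels that average $f$ over an area, are outside our model.

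## APPENDIX: PROOFS

### Proofs of Lemmas

The constants $c$ and $K$ may differ between occurrences. In Lemmas A.1 and A.2 they do not depend on $j_0$. There, $o(\cdot)$ refers to $j_0\to\infty$, uniformly in $f$, the level and the arc. In particular, $w^\gamma=o(h)$ by (6). For an arc $(I,P)$ write $v(x)=u(x,P(x))$.

**Lemma A.1.** *There are constants $M_1$ and $K_0$ such that the following hold for large $j_0$.*

*(a) If $|u(p)|\le1/(2M)$, then $\operatorname{dist}(p,\theta)\le3M|u(p)|$.*

*(b) Let $B\ge1$. If every block of an arc contains a point where $|v|\le Bh$, then $|v|\le K_0Bh$ and $|v'|\le K_0Bh/w$ on $I$.*

*(c) For each $p\in\theta$ there are arcs $A_j(p)$, $j\ge j_0$, each a child of the preceding one. For each of them, $\theta$ contains a graph $y=\vartheta(x)$ over $I$ that passes through $p$ and satisfies $|P-\vartheta|=o(h)$. Within distance $3h$ of the arc, $u_y$ has constant sign and $|u_y|\ge1/(2M)$.*

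*Proof.* (a) Let $q$ minimize $|u(q)|+|q-p|/(3M)$. The minimum is at most $|u(p)|$, so $|\nabla u(q)|\ge1/(2M)$. If $u(q)\ne0$, a small step parallel to the gradient would lower the objective. Hence $q\in\theta$ and $|q-p|\le3M|u(p)|$.

(c) After exchanging coordinates if necessary, $|u_y(p)|\ge1/(\sqrt2M)$. Thus $|u_y|\ge1/(2M)$ on a disc of fixed radius about $p$. The implicit function theorem gives $\vartheta$ on an interval of fixed length centered at the abscissa of $p$. Its $C^\gamma$ norm is bounded by a constant, which we call $M_1-1$.

Take nested dyadic intervals $I$ containing this abscissa. Obtain $P$ by rounding the Taylor coefficients of $\vartheta$ at $x_I$. On $I$,

$$|(P-\vartheta)^{(i)}|\le Kw^{\gamma-i}=o(h)w^{-i},\qquad 0\le i\le\ell.$$

Using this at two consecutive levels gives the child relation.

(b) The function $v$ has bounded $C^\gamma$ norm on $I$. It therefore differs from its Taylor polynomial of degree $\ell$ by at most $Kw^\gamma$, and the derivatives differ by at most $Kw^{\gamma-1}$. The odd-numbered blocks supply $\ell+1$ points, separated by at least $w/(2\ell+1)$, where this polynomial is at most $KBh$ in modulus. Lagrange interpolation bounds the polynomial by $KBh$ and its derivative by $KBh/w$ on $I$. □

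Choose $\eta\le1/8$ so that $M(4M\eta)^\alpha\le\kappa$ if $\alpha>0$. If $\alpha=0$, take $\eta=1/8$. Choose $B\ge4M$ with $4M^2B^{\alpha-1}\le\kappa/4$, and put $B_1=2^\gamma(K_0B+2M)$.

Call an arc *near* if $|v|\le B_1h$ on $I$. Call $(q,q')$ a *pair* if $q\in C^\pm_{J,\mathrm{out}}$ and $q'\in C^\pm_{J,\mathrm{in}}$ for the same piece and sign. Given the design, the mean of a contrast is a convex combination of the differences $f(q)-f(q')$ over pairs.

**Lemma A.2.** *The following hold for large $j_0$.*

*(a) For $A_j(p)$ and one of the two signs, the differences $f(q)-f(q')$ over all pairs have a common sign and modulus at least $2\kappa h^\alpha$.*

*(b) Suppose an arc is near or has level $j_0$, and $|v|>Bh$ throughout some block. Then $|f(q)-f(q')|\le\kappa h^\alpha/2$ for all pairs over that block.*

*Proof.* Every pair has $|q-q'|\le K(\lambda+h)$. We have $h^\rho=o(h^\alpha)$ because $\rho>\alpha$. If $\alpha>0$, then (6) gives $\lambda^\rho\le w^{\alpha\gamma}=o(h^\alpha)$. If $\alpha=0$, then $\lambda=o(1)$. Thus

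$$|q-q'|^\rho=o(h^\alpha).\tag{A.1}$$

(a) Choose the sign of $u_y$. Lemma A.1(c) gives

$$h/(4M)\le u(q)\le2Mh,\qquad -4M\eta h\le u(q')<0.$$

By (F3), $F(q,u(q))-F(q,0)$ has modulus at least $4\kappa h^\alpha$. It is continuous on the connected union of the outer cells, so its sign is constant there. By (F2), (A.1) and the choice of $\eta$,

$$|F(q,0)-F(q',u(q'))|\le\{\kappa+o(1)\}h^\alpha.$$

This proves (a).

(b) We have $|v'|\le Kh/w$. For a near arc this is Lemma A.1(b), and at level $j_0$ it holds because $h=w$. So $v$ varies by at most $Kh\lambda/w=o(h)$ over a piece.

The vertical distances of $q$ and $q'$ from the arc add up to at most $3h/2$. Hence $|u(q)-u(q')|\le2Mh$. Also, $u(q)$ and $u(q')$ have the same sign and modulus at least $Bh/2$. It follows that

$$|\langle u(q)\rangle-\langle u(q')\rangle|\le2Mh(Bh/2)^{\alpha-1}\le4MB^{\alpha-1}h^\alpha.$$

Now apply (F2), (A.1) and the choice of $B$. □

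From here on $j_0$ is fixed, so large that both lemmas hold and $B_1h_{j_0}\le1/(2M)$. Constants may now depend on it. Thus $h\asymp w^\gamma$ and $\lambda\asymp w^{\max(1,\alpha\gamma)}$.

**Lemma A.3.** *There are at most $K/w_j$ near arcs of level $j$.*

*Proof.* It suffices to consider large $j$. Along a near arc, $|\nabla u|\ge1/(2M)$, while

$$|u_x+P'u_y|=|v'|\le Kh/w\le1/(4M).$$

Since $P'$ is bounded, $|u_y|\ge2c$ on the arc. Hence $|u_y|\ge c$ within some fixed distance $2r$ of it.

Consider two near arcs over the same $I$ whose constant coefficients differ by at most $r$. They stay within $2r$ of each other, so the bound on $u_y$ gives $|P-\tilde P|\le Kh\le Kw^\gamma$ on $I$. Their $i$th coefficients then differ by at most $Kw^{\gamma-i}$. Each interval therefore carries a bounded number of near arcs. □

The next lemma uses the Fourier expansion of Kendall (1948). Its circular average is of the kind studied by Brandolini, Hofmann and Iosevich (2003). Athreya and Margulis (2009) bound the probability of missing a set in a similar way for Haar-random lattices. Here only the rotation and the shift are random.

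**Lemma A.4.** *Let $S=\{(x,y):x\in J,\ |y-P(x)|\le\delta\}$, where $J$ has length $\lambda$ and $\delta\le\lambda\le\lambda_0$ for a small constant $\lambda_0$. Here $P$ is a polynomial of degree at most $\ell$ whose derivatives of positive order are bounded by a fixed constant on $J$. Let $\Lambda$ be one grid of (2). Call a translate of $S$ poor if it contains fewer than $c_1n^2\lambda\delta$ points of $\Lambda$. For an absolute constant $c_1>0$:*

*(a) $P(S\text{ is poor})\le K/(n^2\lambda\delta)$.*

*(b) If $P$ is linear, then $P(\text{some translate of }S\text{ is poor})\le K/(n^2\lambda\delta)$.*

*Proof.* Fix a smooth nonzero function $0\le\chi\le1$ supported in $(-1/2,1/2)$, and let $2c_1=(\int\chi)^2$. With $x_J$ the midpoint of $J$, put

$$\varphi(x,y)=\chi\Big(\frac{x-x_J}{\lambda}\Big)\chi\Big(\frac{y-P(x)}{\delta}\Big)\le1_S(x,y).$$

Write $\Gamma(x)=(x,P(x))$ and $t_0=\Gamma'(x_J)$. Choose $\lambda_0$ so that $|\Gamma'-t_0|\le1/8$ on $J$. The Fourier transform of $\varphi$ is

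$$\hat\varphi(\xi)=\delta\hat\chi(\delta\xi_2)G(\xi),\qquad G(\xi)=\int\chi\Big(\frac{x-x_J}\lambda\Big)\exp\{-2\pi \mathrm i\,\xi\cdot\Gamma(x)\}\,dx.$$

Let $H(r)=\delta r^{-1}(1+\delta r)^{-2}$. Integrating over unit vectors $e$, we claim that

$$\int|\hat\varphi(re)|^2de\le K\lambda\delta H(r),\qquad\text{and, for linear }P,\quad\int|\hat\varphi(re)|\,de\le KH(r).\tag{A.2}$$

First suppose $|e\cdot t_0|\ge1/4$. Then $|e\cdot\Gamma'|\ge1/8$ on $J$, and three integrations by parts give $|G(re)|\le K\lambda(1+\lambda r)^{-3}$. As $\delta\le\lambda$, this yields $|\hat\varphi(re)|\le KH(r)$. Together with $|\hat\varphi|\le\lambda\delta$, this handles these directions in both claims.

Next suppose $|e\cdot t_0|\le1/2$. Since $t_0$ is bounded and has first coordinate 1, we have $|e_2|\ge c$ and $|e^\perp\cdot t_0|\ge\sqrt3/2$. In particular,

$$|\hat\chi(\delta re_2)|\le K(1+\delta r)^{-2}.$$

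Let $\zeta(e)\ge0$ be a smooth cutoff supported in these directions and equal to 1 when $|e\cdot t_0|\le1/4$. A chord has the form $\Gamma(x)-\Gamma(x')=(x-x')t$ with $|t-t_0|\le1/8$. The angular derivative of $e\cdot t$ thus has modulus at least $1/2$ on the support of $\zeta$. Expanding the square and integrating by parts twice in the angle gives

$$\int\zeta(e)|G(re)|^2de\le K\int_J\!\int_J(1+r|x-x'|)^{-2}dx\,dx'\le K\lambda/r.$$

For linear $P$ we have $|G(re)|=\lambda|\hat\chi(\lambda r\,e\cdot t_0)|$, whose integral over these directions is at most $K/r$. This proves (A.2).

There are $8i$ integer vectors of sup norm $i$, so

$$\sum_{m\in\mathbb Z^2\setminus\{0\}}H(n|m|)\le\frac{8\delta}n\sum_{i\ge1}(1+\delta ni)^{-2}\le\frac8{n^2}.$$

By Poisson summation,

$$\sum_{p\in\Lambda}\varphi(p)=2c_1n^2\lambda\delta+n^2\sum_{m\ne0}\hat\varphi(nO_\beta m)\exp(2\pi \mathrm i\,m\cdot U).\tag{A.3}$$

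Orthogonality in $U$ and (A.2) bound the second moment of the last term by $Kn^2\lambda\delta$. Chebyshev's inequality gives (a).

Translation does not change $|\hat\varphi|$. For all translates at once, the last term of (A.3) is therefore at most $n^2\sum_{m\ne0}|\hat\varphi(nO_\beta m)|$ in modulus. For linear $P$ this has expectation at most $K$. Markov's inequality gives (b). □

We now build the family used in all the lower bounds. Here $h$ is a small free parameter, and

$$w=h^{1/\gamma},\qquad\omega=\min(1,h/w^2).$$

Place the origin at the center of the square. Fix a smooth function $u_*$, constant outside a compact set, with $|u_*|+|\nabla u_*|>0$. Choose it so that its zero set is a simple closed curve within distance $1/16$ of the origin, and $u_*(x,y)=y$ on $[-2a,2a]^2$ for some $0<a\le1/32$. Fix a smooth compactly supported $\phi$ with $|\phi|\le a$ and $\phi(x)=x^2/2$ for $|x|\le a$. Put

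$$u_0(x,y)=u_*(x,y-\omega\phi(x)),\qquad\theta_0=\{u_0=0\}.$$

Uniformly in $\omega$, each derivative of $u_0$ is bounded and $|u_0|+|\nabla u_0|\ge c$. Call $\{(x,\omega x^2/2):|x|\le a/2\}$ the *flat arc*. Its normal angles cover an interval $\mathcal N$ of length $a\omega/2$.

Let $p_1,\dots,p_d$ be a maximal $2w$-separated subset of $\theta_0$, and put

$$S_i=\{q:|q-p_i|<w,\ |u_0(q)|<4h\}.$$

These sets are disjoint, each has area at most $Kwh$, and $d\ge c/w$. Each $p\in\theta_0$ is within $2w$ of some $p_i$. Let $\nu$ be the unit normal at $p$. For $q\in S_i$, Taylor's formula gives

$$|q-p|\le3w,\qquad |\nu\cdot(q-p)|\le\begin{cases}K(h+w^2)\le Kh/\omega&\text{for every }p,\\ K(h+\omega w^2)\le Kh&\text{for }p\text{ on the flat arc.}\end{cases}\tag{A.4}$$

**Lemma A.5.** *For $M\ge M_0(\alpha,\gamma)$ and small $h$, there is a prior on $\mathcal F$ such that, for every fixed design and every estimate,*

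$$P\{L(\tilde\theta,\theta)\ge h/(2M)\}\ge1-\prod_{i=1}^d\Phi\Big(\frac{h^\alpha N(S_i)^{1/2}}{2\sigma}\Big),\tag{A.5}$$

*where $\Phi$ is the standard normal distribution function. In particular, the probability is at least $1/2$ if some $S_i$ contains no design point. The same holds if the whole construction is rotated about the origin and then shifted by a vector in $[-1/32,1/32]^2$.*

*Proof.* Let $0\le\psi\le1$ be smooth and supported in the open unit disc, with $\psi(0)=1$. For $\iota$ uniform on $\{0,1\}^d$, put

$$\Delta(p)=h\sum_i\iota_i\,\psi\{(p-p_i)/w\},\qquad u=u_0-\Delta.$$

The $C^\gamma$ norm of $\Delta$ is bounded, and $|\Delta|+|\nabla\Delta|\le Kh/w\to0$. So (F1) holds for large $M$, also after the stated rigid motions.

For $\alpha=0$, take $F(p,t)=1\{t>0\}$. For $\alpha>0$, take

$$F(p,t)=|t+\Delta(p)\zeta(t/h)|^\alpha,$$

where now $0\le\zeta\le1$ is smooth, $\zeta(0)=0$, $|\zeta'|\le1/2$, and $\zeta(s)=1$ for $|s|\ge3$. Then $|t+\Delta\zeta|\ge|t|/2$, which gives (F3). It also gives

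$$|\partial F/\partial t|\le3\alpha|t|^{\alpha-1},\qquad|\partial F/\partial\Delta|\le(|t|/2)^{\alpha-1}\min\{1,|t|/(2h)\}\le h^{\alpha-1}.$$

We have $|\Delta(p)-\Delta(q)|\le Kh(|p-q|/w)^\rho$ and $h^\alpha\le w^\rho$. Hence (F2) holds.

In both cases, changing $\iota_i$ changes $f$ only on $S_i$, and by at most $h^\alpha$. The prior and the likelihood factor over $i$. The largest possible probability of recovering $\iota$ is therefore at most the product in (A.5).

If $\iota_i=0$, then $p_i\in\theta$. If $\iota_i=1$, then $u(p_i)=-h$, so $\operatorname{dist}(p_i,\theta)\ge h/M$. Different values of $\iota$ thus give curves at Hausdorff distance at least $h/M$. An estimate with error below $h/(2M)$ recovers $\iota$. □

### Proofs of Theorems 1–4

**Proof of Theorem 1.** Level $j$ has at most $Kh_j^{-\ell-2}$ arcs. The levels with $h_j\ge n^{-2}$ therefore have at most $Kn^{2\ell+4}$ contrasts in all. Let $\mathcal E$ be the event that each such contrast with finite variance differs from its mean by at most the left side of (8). The normal tail bound gives $P(\mathcal E^c)\le Kn^{-2}$.

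On $\mathcal E$, we show by induction that two statements hold at every usable level reached: all the arcs $A_j(p)$ are accepted, and every accepted arc has $|v|\le K_0Bh_j$.

The arcs $A_j(p)$ are tested, because either $j=j_0$ or their parents were accepted. By Lemma A.2(a) and (8), they satisfy (7).

Every arc tested at a level $j>j_0$ is near, since the bound for its parent gives

$$|v|\le(K_0B+2M)h_{j-1}=B_1h_j.$$

So Lemma A.2(b) applies to every tested arc. With (8), it shows that each block of an accepted arc contains a point where $|v|\le Bh_j$. Lemma A.1(b) completes the induction.

By the first statement, every point of $\theta$ is within $\hat h$ of $\hat\theta$. By the second and Lemma A.1(a), every point of $\hat\theta$ is within $K\hat h$ of $\theta$. If $\hat h=1$, the bound is trivial. □

**Proof of Theorem 2.** Fix $j_1\ge j_0$ such that $\eta h_j\le\lambda_j\le\lambda_0$ for $j>j_1$. Cells of levels up to $j_1$ contain discs of fixed radius. For large $n$, these levels are usable for every position of the grids.

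Call a level $j>j_1$ *bad* if some cell of a near arc is poor in all $k$ grids, in the sense of Lemma A.4 with $\delta=\eta h$. At a level that is not bad, near arcs have

$$V_i^\pm\le\frac K{bn^2\lambda h}\le\frac K{n^2wh}.$$

Then (8) holds for them if $h\ge K_1s_n$, with $K_1\ge1$ a large constant. On $\mathcal E$, the procedure can therefore stop at a level with $h\ge K_1s_n$ only if that level is bad.

The near arcs do not depend on the design. If $\gamma>2$, they have at most $K/\lambda$ cells by Lemma A.3, and we apply Lemma A.4(a) to each cell. If $\gamma\le2$, arcs are segments with at most $Kw^{1-\gamma}$ slopes. Up to translation there are then at most $Kw^{1-\gamma}$ cells, and we apply Lemma A.4(b) to each.

Suppose $\alpha\gamma\le1$, so that $\lambda\asymp w$. Independence of the grids gives

$$P(\text{level }j\text{ is bad})\le Kw^{-\tau}(n^2wh)^{-k}\le K(g_{n,k}/h)^{(k\gamma+k+\tau)/\gamma}.\tag{A.6}$$

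Suppose $\alpha\gamma>1$, so that $\lambda\asymp h^\alpha$. Using only the first grid,

$$P(\text{level }j\text{ is bad})\le K\lambda^{-1}(n^2\lambda h)^{-1}\le K(s_n/h)^{1+2\alpha}.$$

For $h\ge r_n$, both bounds are at most $K(r_n/h)^{1+1/\gamma}$. Summing over the levels up to $j$ gives

$$P(\mathcal E,\ \hat h>h_j)\le K(r_n/h_j)^{1+1/\gamma}\qquad\text{whenever }h_j\ge K_1r_n.$$

With Theorem 1, this proves (9). Since $L\le\sqrt2$ and $r_n\ge n^{-2}$, integration gives the risk bound.

On $\mathcal E$, at most $K/w$ arcs are tested at each level. The cells of one arc meet at most $K(1+nw)(1+nh)$ pixels, which can be listed by moving along the arc. A level thus costs at most $K\{(w^{-1}+n)(1+nh)+\lambda^{-1}\}$ operations. The sum over the levels with $h\ge n^{-2}$ is at most $Kn^2$.

For independent uniform points, a cell count is binomial with mean $2\eta n^2\lambda h\ge cn^2wh^{1+2\alpha}$. The total number of cells is polynomial in $n$. For large $K_1$, Chernoff's bound shows that, with probability at least $1-Kn^{-2}$, all cells with $h\ge K_1s_n$ hold at least half their expected count. Enlarging $K_1$ makes all these levels usable. Hence $\hat h\le Ks_n$ with probability at least $1-Kn^{-2}$, and Theorem 1 applies. □

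**Proof of Theorem 3.** (a) Take $h=\epsilon s_n$ in Lemma A.5, with $\epsilon<1$ a small constant. For either design, $EN(S_i)\le Kn^2wh$. By Markov's inequality, with probability at least $1/2$, at least half of the sets have $N(S_i)\le4Kn^2wh$. For these sets, $h^{2\alpha}N(S_i)\le K\epsilon\log n$.

Since $1-\Phi(x)\ge c\exp(-x^2)$, their factors in (A.5) are at most $1-cn^{-K\epsilon}$. Also, $d$ is at least a fixed positive power of $n$. For small $\epsilon$ the product tends to zero, which proves (a).

(b) Take $h=\epsilon g_{n,1}$, with $\epsilon<1$ a small constant. In both cases $\gamma\le2$ and $\gamma\ge2$,

$$n^2h^2\le\epsilon\omega.\tag{A.7}$$

Rotate the construction by a uniform angle, and shift it by an independent vector $W$ uniform on $[-1/32,1/32]^2$. Reveal both to the estimator. The resulting prior does not depend on the design. By Lemma A.5, it suffices to show for each fixed design that some $S_i$ is empty with probability at least $c$.

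The dual lattice has fundamental area $n^2$. It has a reduced basis $\xi^{(1)},\xi^{(2)}$ with lengths $\mu_1\le\mu_2$ and $\mu_1\mu_2\le2n^2$. Put $D=\epsilon^{1/3}/h$.

*Case 1: $\mu_2\le D$.* Consider the vectors $i\xi^{(1)}+j\xi^{(2)}$ with $1\le i\le D/\mu_1$, $1\le j\le D/\mu_2$, and $i,j$ coprime. At least half of the pairs in this rectangle are coprime, because the reciprocals of the squared primes sum to less than $1/2$. There are thus at least $D^2/(16n^2)$ such vectors.

Their lengths are at most $2D$, and any two span an area of at least $n^2$. Their directions are therefore separated by at least $n^2/(4D^2)$. By (A.7), this is less than the length of $\mathcal N$ for small $\epsilon$. So, with probability at least $1/(128\pi)$ over the rotation, one of these vectors, $\xi$, is normal to the flat arc at some point. By (A.4), $\xi\cdot q$ varies by at most $KDh=K\epsilon^{1/3}$ over one of the sets $S_i$.

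*Case 2: $\mu_2>D$.* Take $\xi=\xi^{(1)}$, so that $|\xi|\le2n^2/D$. For every rotation, $\xi$ is normal to the closed curve at some point. By (A.4) and (A.7), $\xi\cdot q$ varies over one of the sets $S_i$ by at most

$$Kn^2h/(D\omega)\le K\epsilon^{2/3}.$$

In either case, if $|\xi|<32$, replace $\xi$ by an integer multiple of length between 32 and 64. The variation is then at most $Kw$. For small $\epsilon$ and large $n$, we have found a dual vector with $|\xi|\ge32$ for which $\xi\cdot q$ varies by at most $1/(4k)$ over $S_i$. The choices of $\xi$ and $i$ do not involve $W$.

On the design, $\xi\cdot q$ takes at most $k$ values modulo 1. Given a suitable coordinate of $W$, the variable $\xi\cdot W$ is uniform on an interval of length at least 1. Its density modulo 1 is therefore at most 2. So the shifted set $S_i$ meets the design with conditional probability at most $1/2$. □

**Proof of Theorem 4.** Identify $\mathbb Z^2$ with the Gaussian integers. A vector is *primitive* if its coordinates are coprime. Nonparallel integer vectors span an area of at least 1. Hence distinct primitive vectors of length at most $X$ have arguments at least $X^{-2}$ apart.

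(a) Take $h=g_{n,k}$ in Lemma A.5. With $\epsilon$ a small constant, put

$$\delta=h/w,\qquad Q=\epsilon/(nh),\qquad\mu=\delta Q^2=\epsilon^2w^{\tau/k}.$$

Since $k\ge2$, $Q$ grows like a positive power of $n$. Also $\mu\to0$, and $\delta/\omega=w^\tau$ gives

$$\delta\asymp\omega\mu^k\le\mu^2.\tag{A.8}$$

Suppose there are an angle $t\in\mathcal N$ and nonzero integer vectors $m_1,\dots,m_k$ with

$$|m_i|\le Q,\qquad|\arg m_i+\beta_i-t|\le\delta\pmod{2\pi},\qquad i=1,\dots,k.\tag{A.9}$$

Let $p$ be the point of the flat arc with normal angle $t$, and let $S$ be the set attached to it in (A.4). For $\xi^{(i)}=nO_{\beta_i}m_i$ and $q\in S$,

$$|\xi^{(i)}\cdot(q-p)|\le nQ(Kh+3w\delta)\le K\epsilon\le1/4.$$

On $\Lambda_i$, the value of $\xi^{(i)}\cdot q$ modulo 1 is $m_i\cdot U_i$. Given the angles, these values are independent and uniform. So all the grids miss $S$ with conditional probability at least $2^{-k}$. It remains to show that (A.9) can be solved with probability at least $c(\log n)^{-2k}$.

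For each prime up to $Q^2$ that is congruent to 1 modulo 4, choose one Gaussian integer with that norm. By the prime number theorem in progressions, this gives at least $cQ^2/\log n$ primitive vectors. Let $Z$ be the set of angles within $\delta$ of their arguments. These intervals are disjoint because $\mu\to0$. Hence

$$c\mu/\log n\le|Z|\le K\mu.$$

For distinct chosen vectors $m$ and $m'$, the product $m'\bar m$ has squarefree norm. It is therefore primitive, and it determines the pair up to order. Its length is at most $Q^2$. So at most $2(1+4\delta Q^4)$ such ordered pairs have $\arg m'-\arg m$ within $2\delta$ of a given angle. By (A.8),

$$|Z\cap(Z+t)|\le4\delta(1+4\delta Q^4)\le K\mu^2,\qquad2\delta<|t|\le\pi.$$

Let $Y=\int_{\mathcal N}\prod_{i=1}^k1_Z(t-\beta_i)\,dt$. Independence of the angles and (A.8) give

$$EY\ge c\,\omega(\mu/\log n)^k,\qquad EY^2\le K\omega(\delta\mu^k+\omega\mu^{2k})\le K\omega^2\mu^{2k}.$$

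Thus $P(Y>0)\ge(EY)^2/EY^2\ge c(\log n)^{-2k}$. When $Y>0$, (A.9) has a solution. Lemma A.5 completes the proof of (a).

(b) Write $g=g_{n,2}$, and fix $D>1$. We first show that each of the boundedly many levels with $g/D\le h_j\le Dg$ is bad with probability $o(1)$, uniformly in $f$. Constants in this step may depend on $D$.

In the notation of Lemma A.4, a linear cell has

$$|\hat\varphi(\xi)|=\lambda\delta\,|\hat\chi(\lambda\xi\cdot t_0)\,\hat\chi(\delta\xi_2)|,\qquad \lambda\asymp w,\quad\delta=\eta h.$$

Map the dual lattice by $\xi\mapsto(\lambda\xi\cdot t_0,\delta\xi_2)$. If the image has no nonzero vector shorter than $K_2$, it is $K_2$-separated. The rapid decay of $\hat\chi$ then bounds the last term of (A.3) by $KK_2^{-3}n^2\lambda\delta$. For a large constant $K_2$, no translate is poor.

At a bad level there are therefore one direction $t_0$ and two nonzero integer vectors $m_1,m_2$ with

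$$|m_i|\le Q:=K/(nh),\qquad|nO_{\beta_i}m_i\cdot t_0|\le K/w.$$

Modulo $\pi$, the uniform angle $\beta_2-\beta_1$ then lies within $K/(nw\min_i|m_i|)$ of $\arg(m_1\bar m_2)$.

Let $\Pi(Q)$ be the number of distinct products $m_1\bar m_2$ with $|m_1|,|m_2|\le Q$. For $0<\epsilon<1$, treat separately the pairs with $\min_i|m_i|\le\epsilon Q$. This gives

$$P(\text{level }j\text{ is bad})\le\frac{KQ^3}{nw}\Big\{\epsilon+\frac{\Pi(Q)}{\epsilon Q^4}\Big\}.\tag{A.10}$$

At the levels considered, $Q\to\infty$ and $Q^3/(nw)\asymp(n^4h^3w)^{-1}\asymp1$.

We bound $\Pi(Q)$ by the argument of Erdős (1955). Turán's theorem for number fields (Liu 2004) implies that, over nonzero Gaussian integers of modulus at most $X$, the mean squared difference between the number of distinct prime factors and $\log\log X$ is $O(\log\log X)$. Counting factors with multiplicity adds a quantity of bounded mean. So all but $o(X^2)$ of these integers have between $\frac34\log\log X$ and $\frac54\log\log X$ prime factors, counted with multiplicity.

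At $X=Q$, only $o(Q^4)$ products involve an exceptional factor. Every other product has at least $\frac32\log\log Q$ prime factors, and so is itself exceptional at $X=Q^2$. Hence $\Pi(Q)=o(Q^4)$. Since $\epsilon$ is arbitrary, the probability in (A.10) tends to zero.

By (A.6), the probability that some level with $h_j>Dg$ is bad is at most $KD^{-1-1/\gamma}$, with $K$ independent of $D$. Since $s_n=o(g)$, the proof of Theorem 2 gives

$$P(\hat h>2^\gamma g/D)\le KD^{-1-1/\gamma}+o(1).$$

As $D$ is arbitrary, Theorem 1 shows that $L(\hat\theta,\theta)/g\to0$ in probability, uniformly in $f$. The tail bound (9), together with $L\le\sqrt2$ and $n^{-2}=o(g)$, gives convergence of the expectation. □
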